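\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ECA}{\mathrm{ECA}}
\newcommand{\HCA}{\mathrm{HCA}}

\title{Handicapped Ex-Post Clock Auction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For one item and i.i.d.\ private values with finite optimal revenue, Sornwanee's ex-post clock auction earns about $0.682156$ of the optimal revenue in the worst case over distributions and numbers of bidders. We give each bidder a random handicap on the clock and determine the new worst-case ratio exactly: it is about $0.729065$. The clock does not use the value distribution, and the last bidder still receives one ex-post optimal price. For identical units and unit-demand bidders, another handicap has ratio exactly $1-1/e$ in the worst case over all supplies, where the plain clock has $1/2$. We also find the exact ratio of the plain clock for $n$ bidders, $m$ units and $k$ finalists, for all $m\le k<n$.
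\end{abstract}

Consider $n$ unit-demand bidders and $m<n$ identical units. The private values are i.i.d.\ copies of $V\sim F$, where $F$ is a distribution on $[0,\infty)$. For a tail quantile $u\in(0,1]$, put
\[
v(u):=\sup\{p\ge0:\Pr(V\ge p)\ge u\},\qquad R(u):=u\,v(u).
\]
We may write $V_i=v(U_i)$ with $U_i$ i.i.d.\ uniform on $[0,1]$. Let $U_{(i:j)}$ be the $i$th smallest of $U_1,\dots,U_j$. Let $\mathcal F$ be the class of all $F\ne\delta_0$ with bounded $R$, and let $\OPT(F,n,m)$ be the optimal revenue under Bayesian incentive compatibility and individual rationality.\footnote{When an optimal price or auction does not exist, revenue means the supremum. The class $\mathcal F$ contains every distribution covered by the main theorem of \cite{Sor26}. Our extremal distributions have bounded support, so all the ratios below are the same on that smaller class.}

The ex-post clock auction of Sornwanee \cite{Sor26} sells one item. It raises a common price until one bidder is left, observes $U_{(2:n)}$, and offers that bidder the monopoly price of her posterior. Sornwanee proves that its competitive ratio is
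\[
\frac1{\alpha_n}=\min_{t\in[0,1]}\frac{nt+(1-t)^n}{1+(n-1)t},
\]
which decreases to about $0.682156$ as $n$ grows.\footnote{Up to tie-breaking this is the lookahead auction of Ronen \cite{Ron01}. It earns half of the optimal dominant-strategy, ex-post individually rational revenue even for correlated values, also with several units \cite{Ron01} and under matroid constraints \cite{CFK14}. Feldman, Gravin, Tang and Wald \cite{FGTW22} let the clock jump over intervals chosen from the priors, and obtain $4/7$ for independent, non-identical values.}

A seller who tailors the whole mechanism to $F$ can simply run Myerson's auction. The appeal of the ex-post clock is that $F$ is needed only for the last price. We keep this feature and change the clock. Fix an atomless distribution $G$ on $(0,1]$. The \emph{handicapped clock auction} runs as follows.
\begin{enumerate}
\item Handicaps $W_1,\dots,W_n$ are drawn publicly and independently from $G$.
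\item A clock $s$ rises from $0$, and bidder $i$ is shown the price $s/W_i$. The clock stops once at most $m$ bidders remain.
\item Each remaining bidder is offered the monopoly price of her posterior.
\end{enumerate}
A truthful bidder leaves when the clock reaches her \emph{score} $W_iV_i$. Her final offer is at least her last clock price and does not depend on her own value. So for every draw of the handicaps, truthful play is dominant and individually rational. As in \cite{Sor26}, the seller commits to the clock and has no wish to revise the final price. We write $\HCA_G(F,n,m)$ for the expected revenue.\footnote{Fu, Immorlica, Lucier and Strack \cite{FILS15} used random multiplicative inflation to beat the second price auction as a prior-independent auction for regular distributions. The random multiplier $1-e^{-\xi}$ in Theorem~\ref{thm:many} is taken from the online matching algorithm of Aggarwal, Goel, Karande and Mehta \cite{AGKM11}.}

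The worst case of the plain clock shows why handicaps help. There, a crowd of bidders shares a low value, and a few bidders from an equal-revenue tail outlast the crowd and then usually reject the final price. With handicaps, some member of the crowd draws nearly the best handicap, while a tail bidder draws a typical one. The sure sale to the crowd is blocked less often.

For one item and $G$ uniform on $[\frac12,1]$, the worst-case ratio over $F$ and $n$ is a constant $\beta\approx0.729065$ (Theorem~\ref{thm:one}). This exceeds $1/\alpha_n$ for every $n\ge6$. For a second choice of $G$, the worst-case ratio over $F$, $n$ and $m$ is $1-1/e$ (Theorem~\ref{thm:many}). These are worst-case comparisons. We do not claim a gain for every $F$, or that these handicaps are the best possible.

Another way to recover revenue is to stop the plain clock early. For $m\le k<n$, keep the $k$ bidders with the smallest quantiles, observe $U_{(k+1:n)}$, and run the optimal $m$-unit auction for their posterior. We call these bidders \emph{finalists} and write $\ECA_k(F,n,m)$ for the expected revenue.\footnote{For $m=1$ this is Ronen's $k$-lookahead auction, which is close to optimal for large $k$ when values are independent \cite{Ron01}. For correlated values it guarantees $\frac{2k-1}{3k-1}$ \cite{DFK11}, and in fact $\frac{e^{1-1/k}}{1+e^{1-1/k}}$ \cite{CHLW11}.} Theorem~\ref{thm:fin} gives its exact competitive ratio for every $(n,m,k)$. The ratio $1/\alpha_n$ is the case $m=k=1$.\footnote{We borrow three devices from \cite{Sor26}: treating one ironing interval at a time, expanding the order statistic density binomially, and substituting $x=nt/(1-t)$.}

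Throughout, $B_{n,t}$ is binomial with parameters $(n,t)$, $P_x$ is Poisson with mean $x$, and $\E[Z;A]$ means $\E[Z\mathbf 1_A]$.

\section{Revenue Function}

The freedom to raise the last price can be expressed in quantiles or in prices:
\[
\bar R(u):=\sup_{0<u'\le u}R(u'),\qquad r(p):=\sup_{p'\ge p}p'\Pr(V\ge p').
\]
We set $\bar R(0):=\lim_{u\downarrow0}\bar R(u)$.

\begin{lemma}\label{lem:R}
Let $F\in\mathcal F$. Then $\bar R$ is continuous and non-decreasing on $[0,1]$, and $\bar R(u)/u$ is positive and non-increasing on $(0,1]$. Moreover, for $p\ge0$ and $u\in[0,1]$,
\begin{equation}\label{eq:r}
pu<\bar R(u)\quad\Longrightarrow\quad r(p)\ge\bar R(u).
\end{equation}
\end{lemma}

\begin{proof}
Clearly $\bar R$ is non-decreasing. The ratio $\bar R(u)/u=\sup_{0<\lambda\le1}\lambda v(\lambda u)$ is non-increasing, and it is positive because $F\neq\delta_0$. The two monotonicities give continuity.

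Let $u>0$. If $u'\le u$ and $R(u')>pu$, then $v(u')>p$, so $r(p)\ge v(u')\Pr(V\ge v(u'))\ge R(u')$. The supremum over such $u'$ gives \eqref{eq:r}. If the hypothesis of \eqref{eq:r} holds at $u=0$, it holds at all small $u>0$, and the conclusion follows.
\end{proof}

One family of distributions will show that all our bounds are tight. For $t\in(0,1)$ and $h>1$, let $F_{t,h}$ be supported on $[1,h]$, with $\Pr(V\ge p)=t/p$ for $1<p\le h$. It has an atom of mass $1-t$ at $1$, and
\begin{equation}\label{eq:hard}
\bar R(u)=\max\{\min(hu,t),u\},\qquad r(p)\le t+(1-t)\mathbf 1_{p\le1}.
\end{equation}

\section{Ironings}

Fix $F\in\mathcal F$ and let $X:=U_{(m:n-1)}$. We express the revenue of each auction through a modified revenue function evaluated at $X$.

\subsection{Ironing via Concave Majorant}

Let $\hat R$ be the least concave majorant of $\bar R$ on $[0,1]$. The set $\{\hat R>\bar R\}$ is a countable union of disjoint open intervals, the \emph{ironing intervals}. On each of them $\hat R$ is the chord of $\bar R$. Myerson's theorem \cite{Mye81}, in the revenue-curve form of \cite{BR89}, states that
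\begin{equation}\label{eq:opt}
\OPT(F,n,m)=n\,\E[\hat R(X)].
\end{equation}
This also holds for $m=n$, with $X:=1$.\footnote{The formula includes the case $\hat R(0)>0$. A bidder with interim allocation $x(u)$ pays at most $\hat R(0)+\int_0^1\hat R'(u)x(u)\,du$ in expectation, which gives the upper bound. It is approached by capping the values at a level tending to infinity. For $m=1$ the formula appears in \cite{Sor26}, where the prefactor is printed as $1/n$; this does not affect ratios.}
For $F_{t,h}$, the function $\hat R(u)$ increases to $t+(1-t)u$ on $(0,1]$ as $h\to\infty$. Since $\E X=m/n$,
\begin{equation}\label{eq:hardopt}
\lim_{h\to\infty}\OPT(F_{t,h},n,m)=m+(n-m)t.
\end{equation}

To \emph{normalize at} $b\in(0,1]$ means to divide quantiles by $b$, revenues by $\bar R(b)$, and prices and scores by $\bar R(b)/b$. This preserves \eqref{eq:r}. An ironing interval, normalized at its right endpoint, takes the form $(a,1)$. With $c:=\bar R(a)$, Lemma~\ref{lem:R} gives $a\le c\le1$ and
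\begin{equation}\label{eq:norm}
\bar R(u)\ge\max(c,u),\qquad
\hat R(u)=c+(1-c)\frac{u-a}{1-a}\le c+u-a\qquad(a\le u\le1).
\end{equation}
In fact $c>a$, since $c=a$ would give $\hat R\le\bar R$ on the interval.

\subsection{Ironing via Handicaps}

Let $W\sim G$ be independent of $V$, and define
\[
s(u):=\sup\{s\ge0:\Pr(WV\ge s)\ge u\},\qquad \tilde R(u):=\E\big[r(s(u)/W)\big].
\]

\begin{proposition}\label{prop:hca}
We have $\HCA_G(F,n,m)=n\,\E[\tilde R(X)]$. Moreover, for $u\in(0,1]$ and $s=s(u)$,
\begin{equation}\label{eq:key}
\tilde R(u)\ge su+\E\big[(1-W)\,r(s/W)\big].
\end{equation}
\end{proposition}

\begin{proof}
Fix bidder $i$. Let $S$ be the $m$th highest score of the other bidders; it is distributed as $s(X)$. She remains when $V_i>S/W_i$. Ties at a positive score have probability zero, and a bidder with value zero pays nothing. So, given all the handicaps and the other values, her expected payment under the best final offer is $r(S/W_i)$. Since $W_i$ is independent of $S$, the first claim follows.

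For the second claim,
\[
su\le s\Pr(WV\ge s)=\E\Big[W\cdot\frac sW\Pr\Big(V\ge\frac sW\,\Big|\,W\Big)\Big]\le\E[W\,r(s/W)].\qedhere
\]
\end{proof}

The formula for $\tilde R$ and the inequality \eqref{eq:key} are also preserved by normalization. The next lemma is the counterpart of the bound $\bar R(u)\ge\max(c,u)$. The gain from the handicaps is the term $c/4$ in
\[
g(c,u):=u+\frac c4-\frac{3+c}{12}\,u^2 .
\]
On $[0,1]^2$, the function $g$ is increasing in $u$ and is less than $1$.

\begin{lemma}\label{lem:point}
Let $G$ be uniform on $[\frac12,1]$. Then $\tilde R\ge\frac34\bar R$ on $(0,1]$. On a normalized ironing interval $(a,1)$, the following also hold.
\begin{enumerate}
\item[(i)] If $c\le2a$ or $u\le\frac32a$, then $\tilde R(u)\ge\frac34\hat R(u)$.
\item[(ii)] If $c\ge2a$ and $u\ge\frac32a$, then $\tilde R(u)\ge\max\{c,g(c,u)\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\delta(x):=\min\{\frac12,(1-x)_+\}$. Then $\Pr(W>x)=2\delta(x)$ and $\E[1-W;W>x]=\delta(x)^2$. The slope of $\delta^2$ is at least $-1$, so
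\begin{equation}\label{eq:delta}
\lambda x+\delta(x)^2\ge\frac\lambda2+\frac14\qquad\text{for }\lambda\ge1,\ x\ge\tfrac12.
\end{equation}

For the first claim, normalize at the quantile in question and let $s$ be its score. By \eqref{eq:r}, $r(p)\ge\mathbf 1_{p<1}$. If $s\le\frac12$, then $\tilde R(1)\ge1$. Otherwise \eqref{eq:key} and \eqref{eq:delta} give $\tilde R(1)\ge s+\delta(s)^2\ge\frac34$.

Now take $u=a+(1-a)T$ in a normalized ironing interval, so that $\hat R(u)=c+(1-c)T$. Put
\[
s:=s(u),\qquad y:=sa/c\le s,\qquad \sigma:=\delta(s).
\]
Applying \eqref{eq:r} at both endpoints gives $r(p)\ge c\,\mathbf 1_{pa<c}+(1-c)\mathbf 1_{p<1}$. Insert this into the definition of $\tilde R$ and into \eqref{eq:key}:
\begin{align}
\tilde R(u)&\ge2c\,\delta(y)+2(1-c)\sigma,\label{eq:I}\\
\tilde R(u)&\ge su+c\,\delta(y)^2+(1-c)\sigma^2.\label{eq:II}
\end{align}
If $s\le\frac12$, then \eqref{eq:I} gives $\tilde R(u)\ge1$, which implies (i) and (ii). So assume $s>\frac12$. Then $s\ge1-\sigma$ and $s+\sigma^2\ge\frac34$.

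\medskip\noindent\emph{Case $y\ge\frac12$.} Here $a>0$. Since $su\ge cy+s(1-c)T$, \eqref{eq:II} and \eqref{eq:delta} give
\[
\tilde R(u)\ge c\big(y+\delta(y)^2\big)+(1-c)T(s+\sigma^2)\ge\tfrac34\hat R(u).
\]
This proves (i). Also $su=cy\cdot u/a$, so \eqref{eq:II} and \eqref{eq:delta} with $\lambda=u/a$ give $\tilde R(u)\ge\frac{cu}{2a}+\frac c4$. Under the hypotheses of (ii), this is at least $\max\{c,u+\frac c4\}$, which proves (ii).

\medskip\noindent\emph{Case $y<\frac12$.} Now \eqref{eq:I} and \eqref{eq:II} read
\begin{equation}\label{eq:III}
\tilde R(u)\ge c+2(1-c)\sigma,\qquad \tilde R(u)\ge su+\frac c4+(1-c)\sigma^2 .
\end{equation}
For (i), there are three possibilities.
\begin{itemize}
\item If $c>2a$ and $u\le\frac32a$, then \eqref{eq:norm} gives $\hat R(u)\le c+\frac a2\le\frac54c\le\frac54\tilde R(u)$.
\item If $c\le2a$ and $T\le2\sigma$, the first bound in \eqref{eq:III} gives $\tilde R(u)\ge\hat R(u)$.
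\item If $c\le2a$ and $T>2\sigma$, then $sT\ge\sigma$ and $u\ge\frac c2+(1-\frac c2)T$. The second bound in \eqref{eq:III} gives
\[
\tilde R(u)\ge\frac{3c}4+(1-c)T(s+\sigma^2)+\frac c2(sT-\sigma)\ge\tfrac34\hat R(u).
\]
\end{itemize}
For (ii), the first bound in \eqref{eq:III} gives $\tilde R(u)\ge c$. Let $\varepsilon:=u+\frac c4-\tilde R(u)$. We may assume $\varepsilon>0$. By \eqref{eq:III},
\[
\varepsilon+\frac{3c}4\le u-2(1-c)\sigma,\qquad \varepsilon\le\sigma u-(1-c)\sigma^2 .
\]
Using $3c\varepsilon\le(\varepsilon+\frac{3c}4)^2$, we obtain
\[
(4-c)\varepsilon\le4(1-c)\varepsilon+\Big(\varepsilon+\frac{3c}4\Big)^2
\le4(1-c)\big(\sigma u-(1-c)\sigma^2\big)+\big(u-2(1-c)\sigma\big)^2=u^2 .
\]
Since $(4-c)(3+c)\ge12$ on $[0,1]$, we get $\varepsilon\le\frac{3+c}{12}u^2$. That is, $\tilde R(u)\ge g(c,u)$.
\end{proof}

In the other direction, the family $F_{t,h}$ limits what a given handicap can guarantee.

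\begin{lemma}\label{lem:upper}
Let $w^*$ be the top of the support of $G$, and let $\theta:=\E[W]/w^*$. For every $m\ge1$ and $x>0$,
\[
\inf_{n>m,\ F\in\mathcal F}\frac{\HCA_G(F,n,m)}{\OPT(F,n,m)}\le\frac{x+\E(m-P_{\theta x})_+}{x+m}.
\]
\end{lemma}

\begin{proof}
Take $F=F_{t,h}$, and let $S$ be as in the proof of Proposition~\ref{prop:hca}. By \eqref{eq:hard},
\[
\HCA_G(F,n,m)\le nt+n(1-t)\Pr(W_i\ge S).
\]
The last term is the expected number of remaining bidders with value $1$. Their scores are at most $w^*$. So there are at most $(m-K)_+$ of them, where $K$ is the number of scores above $w^*$. The variable $K$ is binomial, and its success probability $\E[tW/w^*;\,W>w^*/h]$ tends to $\theta t$ as $h\to\infty$. By \eqref{eq:hardopt}, the infimum is at most
\[
\frac{nt+\E(m-B_{n,\theta t})_+}{m+(n-m)t}.
\]
Set $t=x/n$ and let $n\to\infty$.
\end{proof}

\subsection{Ironing via Finalists}

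Let $\hat R_y$ be the least concave majorant of the restriction of $\bar R$ to $[0,y]$. Let $Y:=U_{(k:n-1)}$, so that $X\le Y$.

\begin{proposition}\label{prop:eca}
For $m\le k<n$, we have $\ECA_k(F,n,m)=n\,\E[\hat R_Y(X)]$. Moreover, for $t\in[0,1]$,
\begin{equation}\label{eq:L}
n\,\E\Big[t+\frac XY(Y-t)_+\Big]=nt+\frac mk\,\E(k-B_{n,t})_+=:L_{n,m,k}(t).
\end{equation}
\end{proposition}

\begin{proof}
Given $U_{(k+1:n)}=y$, the finalists are i.i.d.\ with revenue function $u\mapsto R(yu)/y$. By \eqref{eq:opt}, they yield $\frac ky\E[\hat R_y(yU_{(m:k-1)})]$, where $U_{(k:k-1)}:=1$. The density of $U_{(k+1:n)}$, multiplied by $k/y$, is $n$ times the density of $Y$. Given $Y=y$, the variable $X$ is distributed as $yU_{(m:k-1)}$. This proves the first claim, and it shows that $\E[X/Y\mid Y]=m/k$.

Finally, $n\E(Y-t)_+=n\Pr(t<U_n<Y)$ is the expected number of finalists with quantile above $t$. This equals $\E(k-B_{n,t})_+$.
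\end{proof}

\section{Competitive Ratio}

\subsection{Handicaps with One Item}

Let $z$ be the unique positive solution of $e^z=z+\frac74$, and define
\[
\beta:=1-\tfrac34e^{-z}=(1+z)e^{-z}.
\]
We have $1<z<1.02$, and hence $e^{-z}<0.37$ and $\beta<0.73$. The following lemma averages the bound of Lemma~\ref{lem:point}(ii).

\begin{lemma}\label{lem:int}
Let $N\ge1$ be an integer, and let $T$ have density $N(1-t)^{N-1}$ on $[0,1]$. For $0\le c\le1$ and $0\le d\le\frac34c$,
\[
\E\max\big\{c,\ g(c,d+(1-d)T)\big\}\ge\beta\,\E\Big[\Big(c+\frac d3\Big)(1-T)+T\Big].
\]
\end{lemma}

\begin{proof}
Put $\nu:=N+1\ge2$, $x:=z/(\nu+1)$ and $\tau:=1-e^{-x}$. Note that $\E T=1/\nu$. It suffices to show that
\[
\Phi(c,d):=c\Pr(T<\tau)+\E\big[g(c,T+d(1-T));\,T\ge\tau\big]-\beta\,\E\Big[\Big(c+\frac d3\Big)(1-T)+T\Big]
\]
is non-negative. Since $\Phi$ is concave in $d$, we may take $d=0$ or $d=\frac34c$. On either edge, $(3+c)(T+d(1-T))^2$ is a polynomial in $c$ with non-negative coefficients, so $\Phi$ is concave along the edge. It remains to check the corners $(c,d)=(1,0)$, $(1,\frac34)$ and $(0,0)$.

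Let $M_i:=\E[(1-T)^i;\,T\ge\tau]=\frac N{N+i}e^{-(N+i)x}$. Since $(N+2)x=z$,
\[
e^zM_0=e^{2x},\qquad e^zM_1=\Big(1-\frac1\nu\Big)e^x,\qquad e^zM_2=1-\frac2{\nu+1}.
\]
We have $e^x\le\frac1{1-x}=1+\frac z{\nu+1-z}\le1+\frac{1.1}\nu$. Therefore
\[
e^zM_0\le1+\frac3\nu,\qquad e^zM_1\le1+\frac{0.1}\nu,\qquad e^zM_2\le1-\frac1\nu .
\]

\noindent\emph{Corner $(1,0)$.} Since $1-g(1,T)=\frac1{12}(1+2(1-T))^2$,
\[
\Phi(1,0)=1-\beta-\frac{M_0+4M_1+4M_2}{12}\ge1-\beta-\frac9{12}e^{-z}=0.
\]

\noindent\emph{Corner $(1,\frac34)$.} Since $g(1,u)\ge g(1,\frac34)=\frac{13}{16}$ for $u\in[\frac34,1]$,
\[
\Phi(1,\tfrac34)\ge1-\frac3{16}M_0-\beta\Big(\frac54-\frac1{4\nu}\Big)
\ge1-0.07\Big(1+\frac3\nu\Big)-0.73\Big(\frac54-\frac1{4\nu}\Big)
=0.0175-\frac{0.0275}\nu>0.
\]

\noindent\emph{Corner $(0,0)$.} Here $4g(0,T)=3-2(1-T)-(1-T)^2$. Comparing Taylor coefficients gives $3e^{2x}-2e^x-1\ge4x+5x^2+3x^3$. Hence
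\begin{align*}
4e^z\Phi(0,0)&=3e^{2x}-2e^x-1+\frac{2e^x}\nu+\frac2{\nu+1}-\frac{4(1+z)}\nu\\
&\ge4x+5x^2+3x^3+\frac{2(1+x)}\nu+\frac2{\nu+1}-\frac{4(1+z)}\nu\\
&=5x^2+3x^3-\frac{2z+2}{\nu(\nu+1)}.
\end{align*}
This is non-negative, because $z>1$ and $\nu\ge2$ give
\[
5x^2+3x^3\ge z^2\,\frac{5\nu+8}{(\nu+1)^3}\ge\frac{4z^2}{\nu(\nu+1)}\ge\frac{2z+2}{\nu(\nu+1)}.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:one}
Let $G$ be uniform on $[\frac12,1]$. Then
\[
\inf_{n\ge2,\ F\in\mathcal F}\frac{\HCA_G(F,n,1)}{\OPT(F,n,1)}=\beta\approx0.729065 .
\]
\end{theorem}

\begin{proof}
By \eqref{eq:opt} and Proposition~\ref{prop:hca}, the lower bound amounts to
\[
\int_0^1\big(\tilde R(u)-\beta\hat R(u)\big)(1-u)^{n-2}\,du\ge0 .
\]
Outside the ironing intervals, the integrand is non-negative by the first claim of Lemma~\ref{lem:point}, since $\beta<\frac34$.

Take an ironing interval and normalize it at its right endpoint $b$. The weight becomes
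\[
(1-bu)^{n-2}=\sum_{j=0}^{n-2}\binom{n-2}j(1-b)^{n-2-j}b^j(1-u)^j .
\]
So it suffices to prove that, for each integer $N\ge1$,
\begin{equation}\label{eq:goal}
\int_a^1\big(\tilde R(u)-\beta\hat R(u)\big)(1-u)^{N-1}\,du\ge0 .
\end{equation}
If $c\le2a$, the integrand is non-negative by Lemma~\ref{lem:point}(i).

Otherwise put $d:=\frac32a<\frac34c$. The integrand is non-negative on $(a,d]$, again by Lemma~\ref{lem:point}(i). On $(d,1)$, substitute $u=d+(1-d)T$, so that the weight is proportional to $(1-T)^{N-1}$. Lemma~\ref{lem:point}(ii) and \eqref{eq:norm} give
\[
\tilde R(u)\ge\max\{c,g(c,u)\},\qquad
\hat R(u)=\hat R(d)(1-T)+T\le\Big(c+\frac d3\Big)(1-T)+T .
\]
By Lemma~\ref{lem:int}, the integral over $(d,1)$ is non-negative. This proves \eqref{eq:goal}.

For tightness, apply Lemma~\ref{lem:upper} with $m=1$, $\theta=\frac34$ and $x=\frac43z$. The resulting bound is $\frac{x+e^{-z}}{x+1}$. It equals $\beta$, because
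\[
\beta x+\beta=x\big(1-\tfrac34e^{-z}\big)+(1+z)e^{-z}=x+e^{-z}.\qedhere
\]
\end{proof}

\subsection{Handicaps with Many Units}

With many units, $X$ is concentrated and little is gained by averaging over an ironing interval. We therefore choose a handicap for which $\tilde R$ is a fixed fraction of $\hat R$ or more at every quantile.

\begin{theorem}\label{thm:many}
Let $G$ be the law of $1-e^{-\xi}$, where $\xi$ is uniform on $[0,1]$. Then
\[
\inf_{1\le m<n,\ F\in\mathcal F}\frac{\HCA_G(F,n,m)}{\OPT(F,n,m)}=1-\frac1e .
\]
\end{theorem}

\begin{proof}
For $y\ge0$, direct integration gives $\E[1-W;\,W>y]=(1-\frac1e-y)_+$. Fix $u\in(0,1]$ and let $s=s(u)$. For any $u'\in(0,1]$, \eqref{eq:r} shows that $r(s/W)\ge\bar R(u')$ whenever $W>su'/\bar R(u')$. So \eqref{eq:key} yields
\[
\tilde R(u)+s(u'-u)\ge\Big(1-\frac1e\Big)\bar R(u').
\]
By continuity this also holds at $u'=0$. The left side is affine in $u'$, so the inequality remains true with $\hat R$ in place of $\bar R$. Taking $u'=u$ gives $\tilde R(u)\ge(1-\frac1e)\hat R(u)$. The lower bound follows from \eqref{eq:opt} and Proposition~\ref{prop:hca}.

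For tightness, note that $\E W=\frac1e$ and $w^*=1-\frac1e$, so $\theta=\frac1{e-1}$. Apply Lemma~\ref{lem:upper} with $x=(e-1)m$. Since $\E(m-P_m)_+\le\sqrt m$, the bound tends to $1-\frac1e$ as $m\to\infty$.
\end{proof}

\subsection{Finalists}

For $1\le m\le k<n$, define
\[
\rho_{n,m,k}:=\min_{t\in[0,1]}\frac{nt+\frac mk\,\E(k-B_{n,t})_+}{m+(n-m)t}.
\]
The numerator is $L_{n,m,k}(t)$. The fraction equals $1$ at $t=0$ and at $t=1$. Note that $\rho_{n,1,1}=1/\alpha_n$.

\begin{lemma}\label{lem:mono}
The sequence $\rho_{n,m,k}$ is non-increasing in $n$, and its limit is
\[
\rho_{\infty,m,k}:=\inf_{x\ge0}\frac{x+\frac mk\,\E(k-P_x)_+}{x+m}.
\]
\end{lemma}

\begin{proof}
Fix $x>0$ and put $t_n:=x/(n+x)$. At $t=t_n$, divide the numerator and denominator by $1-t_n$. The fraction becomes $(x+\frac mkH_n)/(x+m)$, where
\[
H_n:=\frac{\E(k-B_{n,t_n})_+}{1-t_n}=\E f_n(B_{n-1,t_n}),\qquad
f_n(j):=\begin{cases}\frac{n(k-j)}{n-j}&j<k,\\[2pt]0&j\ge k.\end{cases}
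\]
The function $f_n(j)$ is non-increasing in both $j$ and $n$. For $j\le n-1$, the likelihood ratio of $B_{n,t_{n+1}}$ to $B_{n-1,t_n}$ at $j$ is proportional to $\frac n{n-j}(\frac n{n+1})^j$. This increases in $j$, since successive quotients are at least $\frac{n^2}{n^2-1}$. Only the first variable can equal $n$. Hence $B_{n,t_{n+1}}$ stochastically dominates $B_{n-1,t_n}$, and $H_{n+1}\le H_n$.

By Poisson convergence, $H_n$ decreases to $\E(k-P_x)_+$. Taking the infimum over $x$ proves both claims.
\end{proof}

With several units, bidders whose values lie above an ironing interval take part of the supply. The next lemma accounts for them.

\begin{lemma}\label{lem:shift}
For $0\le j<m\le k<n$ and $t\in[0,1]$, we have $j+L_{n-j,m-j,k-j}(t)\ge L_{n,m,k}(t)$.
\end{lemma}

\begin{proof}
Let $E_j:=\E(k-j-B_{n-j,t})_+$. Splitting off $j$ of the $n$ trials gives $E_0\le E_j+j(1-t)$. Keeping only $k-j$ of the $n-j$ trials gives $E_j\le(k-j)(1-t)$. Therefore
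\[
\frac mkE_0-\frac{m-j}{k-j}E_j\le\frac mk\,j(1-t)+\frac{j(k-m)}{k(k-j)}E_j\le j(1-t),
\]
which rearranges to the claim.
\end{proof}

\begin{theorem}\label{thm:fin}
For all $1\le m\le k<n$,
\[
\inf_{F\in\mathcal F}\frac{\ECA_k(F,n,m)}{\OPT(F,n,m)}=\rho_{n,m,k}.
\]
\end{theorem}

\begin{proof}
Let $\rho:=\rho_{n,m,k}\le1$ and $D:=\hat R_Y(X)-\rho\hat R(X)$. By \eqref{eq:opt} and Proposition~\ref{prop:eca}, the lower bound amounts to $\E D\ge0$. When $X$ lies outside the ironing intervals, $D\ge0$. So fix an ironing interval $I$ with right endpoint $b$. We show that $\E[D;\,X\in I]\ge0$, conditionally on the number $N$ of the variables $U_1,\dots,U_{n-1}$ that lie below $b$.

If $N<k$, then $Y\ge b$. In that case $\hat R_Y$ is at least the chord $\hat R$ on $I$, so $D\ge0$ there.

Suppose $N\ge k$, and put $\nu:=N+1\le n$. After normalizing at $b$, we have $I=(a,1)$, and $X,Y$ are the $m$th and $k$th smallest of $N$ uniform points in $[0,1]$. On the event $X>a$, write
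\[
c=a+(1-a)t,\qquad X=a+(1-a)X',\qquad Y=a+(1-a)Y'.
\]
The function $\hat R_Y$ lies above the chord of $\bar R$ over $[a,Y]$. So \eqref{eq:norm} gives
\[
\hat R_Y(X)\ge a+(1-a)\Big[t+\frac{X'}{Y'}(Y'-t)_+\Big],\qquad
\hat R(X)=a+(1-a)\big[t+(1-t)X'\big].
\]
Let $J$ be the number of points below $a$. Up to a null event, $X>a$ means $J<m$. Given $J=j<m$, the variables $X',Y'$ are the $(m-j)$th and $(k-j)$th smallest of $\nu-j-1$ uniform points. Put $L_j:=L_{\nu-j,m-j,k-j}(t)$ and $O:=m+(\nu-m)t$. By \eqref{eq:L} and $\E[X'\mid J=j]=\frac{m-j}{\nu-j}$,
\[
\E[D\mid J=j]\ge(1-\rho)a+(1-a)\,\frac{L_j-\rho(O-j)}{\nu-j}.
\]
Let $p_j:=\Pr(B_{\nu,a}=j)$. Then $\nu a\Pr(J=j)=(j+1)p_{j+1}$ and $\nu(1-a)\Pr(J=j)=(\nu-j)p_j$. Hence
\begin{align*}
\nu\,\E[D;\,X>a]&\ge\sum_{j=0}^{m-1}\Big[(1-\rho)(j+1)p_{j+1}+p_j\big(L_j-\rho(O-j)\big)\Big]\\
&=(1-\rho)\,m\,p_m+\sum_{j=0}^{m-1}p_j\,(j+L_j-\rho O).
\end{align*}
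By Lemmas~\ref{lem:shift} and~\ref{lem:mono}, $j+L_j\ge L_0\ge\rho_{\nu,m,k}\,O\ge\rho\,O$. Every term is therefore non-negative, which proves the lower bound.

For tightness, take $F=F_{t,h}$. By \eqref{eq:hard}, $\bar R(u)\le\max(t,u)$, so $\hat R_y(u)\le t+\frac uy(y-t)_+$ on $[0,y]$. Proposition~\ref{prop:eca} gives $\ECA_k(F,n,m)\le L_{n,m,k}(t)$. Let $h\to\infty$, use \eqref{eq:hardopt}, and take the infimum over $t\in(0,1)$.
\end{proof}

We can now compare the clocks. Taking $t=0.17$ gives $1/\alpha_6<0.7281<\beta$. By Lemma~\ref{lem:mono}, Theorem~\ref{thm:one} therefore improves on the plain clock's guarantee for every $n\ge6$.

For the plain clock with $k=m$, Jensen's inequality and the choice $x=m$ give
\[
\frac12\le\rho_{\infty,m,m}\le\frac12+\frac{m^me^{-m}}{2\,m!}.
\]
The right side decreases to $\frac12$ and is below $0.613$ at $m=3$. So, in the worst case over $n$, Theorem~\ref{thm:many} improves on the plain clock for every $m\ge3$.

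For one item, the competitive ratios over all $F\in\mathcal F$ and all $n$ are as follows, to four decimal places.
\begin{center}
\begin{tabular}{lll}
Clock & Final stage & Ratio\\\hline
plain \cite{Sor26} & one price to one bidder & $\rho_{\infty,1,1}\approx0.6822$\\
handicapped & one price to one bidder & $\beta\approx0.7291$\\
plain & optimal auction among two finalists & $\rho_{\infty,1,2}\approx0.7548$\\
plain & optimal auction among three finalists & $\rho_{\infty,1,3}\approx0.8007$
\end{tabular}
\end{center}

\begin{thebibliography}{AGKM11}

\bibitem[AGKM11]{AGKM11} Gagan Aggarwal, Gagan Goel, Chinmay Karande, and Aranyak Mehta. Online vertex-weighted bipartite matching and single-bid budgeted allocations. In \emph{SODA}, 2011.

\bibitem[BR89]{BR89} Jeremy Bulow and John Roberts. The simple economics of optimal auctions. \emph{Journal of Political Economy}, 97(5):1060--1090, 1989.

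\bibitem[CFK14]{CFK14} Shuchi Chawla, Hu Fu, and Anna R. Karlin. Approximate revenue maximization in interdependent value settings. arXiv:1408.4424, 2014.

\bibitem[CHLW11]{CHLW11} Xue Chen, Guangda Hu, Pinyan Lu, and Lei Wang. On the approximation ratio of $k$-lookahead auction. In \emph{WINE}, 2011.

\bibitem[DFK11]{DFK11} Shahar Dobzinski, Hu Fu, and Robert Kleinberg. Optimal auctions with correlated bidders are easy. In \emph{STOC}, 2011. arXiv:1011.2413.

\bibitem[FGTW22]{FGTW22} Michal Feldman, Nick Gravin, Zhihao Gavin Tang, and Almog Wald. Lookahead auctions with pooling. arXiv:2209.12934, 2022.

\bibitem[FILS15]{FILS15} Hu Fu, Nicole Immorlica, Brendan Lucier, and Philipp Strack. Randomization beats second price as a prior-independent auction. arXiv:1507.08042, 2015.

\bibitem[Mye81]{Mye81} Roger B. Myerson. Optimal auction design. \emph{Mathematics of Operations Research}, 6(1):58--73, 1981.

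\bibitem[Ron01]{Ron01} Amir Ronen. On approximating optimal auctions. In \emph{Proceedings of the 3rd ACM Conference on Electronic Commerce}, pages 11--17, 2001.

\bibitem[Sor26]{Sor26} Thanawat Sornwanee. Ex-post clock auction. arXiv:2611.39070, 2026.

\end{thebibliography}

\end{document}
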